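# On the choice of scenarios in multistage Benders decomposition without resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many scenarios multistage Benders decomposition needs when its forward scenarios are fixed in advance, but may be chosen with full knowledge of the problem. Cuts are computed exactly from all outcomes, starting from the valid lower bound zero. The errors in the final lower bound and first-stage decision then sum to at most the omitted probability times the largest expected future cost. We prove that this bound is sharp, constant included, with three state variables: a single linear program defeats every scenario set that omits a given probability. With two state variables the policy can be similarly poor for every set. With one state variable, bounded data and cut slopes, explicitly listed piecewise linear costs and ties broken towards the smallest state, polynomially many random scenarios suffice.

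## 1 Introduction

The stochastic dual dynamic programming (SDDP) algorithm of Pereira and Pinto [9] approximates the future cost functions of a multistage stochastic linear program by cuts. A forward pass simulates the current policy along some scenarios, and a backward pass adds cuts at the states visited. When the stages are independent, a cut found on one scenario is valid on all the others. This is why the method can work on scenario trees far too large to enumerate (see [5]).

Philpott and Guan [10] proved almost sure convergence when the forward scenarios are resampled. As a step in their proof they introduced an algorithm, MSMBD, that uses the same scenarios in every iteration, and they noted that some commercial codes resemble it. They showed that it is exact when given every scenario, and warned that a small sample might give a poor policy.

This leaves open whether the fault lies with the sample or with the method. The backward pass uses every outcome with its true probability, so the forward scenarios only have to lead the algorithm to the relevant states. In low dimension, and at a given accuracy, there are few such states. One would therefore expect some small, well-chosen set of scenarios to do the job, at least for the lower bound and the first-stage decision.

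The purpose of this paper is to show that such a set need not exist. We work in exact arithmetic and start from zero cuts. For each $n$ we construct a problem with three state variables, $3n+3$ stages and $2^n$ equally likely scenarios, whose future costs lie between 0 and about 1. In one version the optimal value is about $1/2$, yet the lower bound stays near 0 for *every* set containing at most half of the scenarios. In another version, omitting any one scenario makes the first-stage decision suboptimal. With resampling, polynomially many iterations solve these problems to any fixed accuracy.

The failure occurs because the first backward pass records the scenario set in the slopes of its cuts. The resulting policy anticipates the fixed scenarios, and steers all of them away from the states where the cuts are wrong.

In the next section we define the algorithm and prove an elementary error bound. In section 3 we review earlier results, show that this bound is sharp, and then treat two state variables and one. In section 4 we compare with resampling and discuss the limits of the results.

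## 2 Multistage Benders decomposition with fixed scenarios

At stage $t=1,\dots,T$ we know the state $x_{t-1}\in\mathbb R^d$, observe $\omega_t$, and choose $x_t\in\mathbb R^d$ at cost $f_t(x_{t-1},x_t,\omega_t)$. This cost is the value of a linear program in any remaining stage variables, and is $+\infty$ for infeasible choices. The first stage is deterministic, with cost $f_1(x_1)$. A state is *reachable* if some outcomes and feasible decisions lead to it. Define

$$(\mathcal T_tV)(x)=\mathbb E\Big[\min_{x'}\ f_t(x,x',\omega_t)+V(x')\Big].$$

The future cost functions are $\mathcal Q_{T+1}=0$ and $\mathcal Q_t=\mathcal T_t\mathcal Q_{t+1}$. The optimal value is $Q_1=\min_x\{f_1(x)+\mathcal Q_2(x)\}$. We make the four assumptions of [10] and add a normalization.

(A1) Only the right-hand sides of the linear programs are random.

(A2) Each $\omega_t$ takes values in a finite set $\Omega_t$.

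(A3) The $\omega_t$ are independent.

(A4) At every reachable state, each stage problem has a nonempty bounded feasible set.

(A5) $0\le\mathcal Q_t\le R$ at reachable states, for $t=2,\dots,T$.

A *scenario* is an element of $\prod_{t=2}^{T-1}\Omega_t$. Let $S$ be a nonempty set of scenarios, with probability $\Pr(S)$. The algorithm maintains approximations $V_t$, each the maximum of a collection of cuts.

**MSMBD**

**Step 0:** (Initialization) Set $V_t=0$ for $t=2,\dots,T+1$.

**Step 1:** (Forward pass) For each $s\in S$ and $t=1,\dots,T-1$, let $x_{s,t}$ minimize $f_t(x_{s,t-1},\cdot,\omega_{s,t})+V_{t+1}$. Ties are broken by a fixed rule.

**Step 2:** (Cut generation) For $t=T,\dots,2$ and each $s\in S$, add to $V_t$ an affine function that supports $\mathcal T_tV_{t+1}$ at $x_{s,t-1}$.

**Step 3:** Stop if no $V_t$ has changed. Otherwise go to Step 1.

As in [9], Step 2 solves the stage problem for every outcome and uses the cuts just added at the following stage. With extreme-point dual solutions there are finitely many distinct cuts, so the algorithm terminates [10, Lemmas 1 and 3]. By induction $0\le V_t\le\mathcal Q_t$ at reachable states, and at termination

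$$V_t(x_{s,t-1})\ge(\mathcal T_tV_{t+1})(x_{s,t-1}),\qquad s\in S,\quad t=2,\dots,T.\tag{1}$$

The output is a first-stage decision $x_1$, a lower bound $C=f_1(x_1)+V_2(x_1)$, and the policy that applies Step 1 to any scenario. We measure its quality by

- the *bound error* $Q_1-C$;
- the *regret* $f_1(x_1)+\mathcal Q_2(x_1)-Q_1$ of the first-stage decision;
- the *gap*, which is the expected cost of the policy minus $C$.

The first two are nonnegative, and the gap is at least their sum.

**Lemma 1** *At termination, the bound error and the regret sum to at most $R(1-\Pr(S))$.*

**Proof.** For a history $v=(\omega_2,\dots,\omega_t)$ let $x_v$ be the state chosen by the policy, and put $e(v)=\mathcal Q_{t+1}(x_v)-V_{t+1}(x_v)$. Then $e(v)\le R$, and $e(v)=0$ when $t=T$. If $v$ is an initial segment of a scenario in $S$, then (1) gives

$$e(v)\le(\mathcal T_{t+1}\mathcal Q_{t+2}-\mathcal T_{t+1}V_{t+2})(x_v)\le\mathbb E\,e(v,\omega_{t+1}).$$

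The second inequality uses the policy's decision as a feasible point in the first minimization. Backward induction gives $e(v)\le R(1-\Pr(S\mid v))$ for $t\le T-1$. At the empty history, $e$ is the sum in question. ■

This proof gives no credit for the sharing of cuts between scenarios. We shall see that in the worst case none is due.

## 3 The number of scenarios needed

### 3.1 Previous results

The case $\Pr(S)=1$ of Lemma 1 is contained in Lemma 4 of [10], which is the closest earlier result. Different ways of drawing scenarios for SDDP are compared numerically in [6].

The complexity bounds of Lan [7] and Zhang and Sun [14] concern methods that choose new scenarios as they run. So does the recent bound of Leclère [8, Theorems 3.7 and 3.10]. It states that, with independent resampling, the expected number of iterations whose gap exceeds $T\delta$ is $O(T\delta^{-(d+1)})$. The constant depends only on $d$ and on bounds for the states, stage costs, cut slopes and initial approximation errors. In fixed dimension, therefore, a lower bound of order $2^n$ for MSMBD cannot come from any difficulty in approximating the future cost functions.

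Our construction uses two known devices. One is Ville's [11] betting strategy against a given set of sequences, which tracks the conditional probability of that set. The other is the representation of a square by repeated folding (see [3], [13]). What is new is that the backward pass can be made to compute Ville's strategy for its own scenario set, whatever that set is. There is an analogy with the overfitting of full-batch gradient descent on a random sample [1], but here the sample may be chosen freely.

### 3.2 Cuts that identify their node

In our examples the only random quantities are independent, uniformly distributed signs $\sigma_1,\dots,\sigma_n\in\{-1,+1\}$. A *node of level $i$* is a sequence $v=(\sigma_1,\dots,\sigma_i)$. Its children are written $v\sigma$, and its last sign is $\tau(v)$. The root is $\emptyset$, with $\tau(\emptyset)=+1$. The *address* of $v$ is

$$a_v=\sum_{j\le i}\sigma_j\rho_j,\qquad \rho_j=10^{-j}.$$

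The state will be $(u,y)$, where $u$ holds the address and $y\in[-3,3]^{d-1}$. Throughout, $\zeta\in(0,1/3]$ is a small parameter.

A node is *covered* if it is an initial segment of a scenario in $S$. For a covered node $w$ put $w^*=w$. For an uncovered child $w$ of a covered node, let $w^*$ be its sibling, which is covered. For covered nodes define affine functions by

$$g_v(u)=\begin{cases}2a_vu-a_v^2,&v\text{ of level }n,\\[2pt] \frac12\sum_{\sigma=\pm1}g_{(v\sigma)^*}(u+\sigma\rho_{i+1}),&v\text{ of level }i<n.\end{cases}\tag{2}$$

**Lemma 2** *For each covered node $v$ of level $i$ let*

$$\ell_v(u,y)=\zeta(1+g_v(u))+h_v(y),$$

*where $h_v$ is affine and $|h_v|\le\zeta\rho_n^2$ on $[-3,3]^{d-1}$. Let $w$ be a node of level $i$ for which $w^*$ is defined. Then $\max\{0,\max_v\ell_v\}=\ell_{w^*}$ on a neighbourhood of $\{a_w\}\times[-3,3]^{d-1}$. Furthermore, $|g_\emptyset(0)|\le1/4$.*

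**Proof.** We first show by backward induction that at level $i$

$$g_v(u)=u^2-(u-a_v)^2+\beta_v(u-a_v)+\alpha_v,\qquad|\beta_v|\le\rho_i/4,\quad|\alpha_v|\le\rho_i^2/4.\tag{3}$$

At level $n$ we have $\alpha_v=\beta_v=0$. For $v$ of level $i<n$ put $\rho=\rho_{i+1}$ and $\Delta_\sigma=a_{v\sigma}-a_{(v\sigma)^*}$. At most one $\Delta_\sigma$ is nonzero, and then $|\Delta_\sigma|=2\rho$. Substitution in (2) gives

$$\beta_v=\tfrac12\sum_\sigma\big(\beta_{(v\sigma)^*}-2\Delta_\sigma\big),\qquad
\alpha_v=\rho^2+\tfrac12\sum_\sigma\big(\alpha_{(v\sigma)^*}+\beta_{(v\sigma)^*}\Delta_\sigma-\Delta_\sigma^2\big).$$

Hence $|\beta_v|\le9\rho/4$ and $|\alpha_v|\le4\rho^2$. Since $\rho_i=10\rho$, this proves (3) and the last assertion of the lemma.

Now fix $w$. The distance $|a_w-a_v|$ is $0$ if $v=w$, is $2\rho_i$ if $v$ is the sibling of $w$, and is at least $18\rho_i$ otherwise. By (3), the number $(g_v(a_w)-a_w^2)/\rho_i^2$ lies respectively in

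$$[-\tfrac14,\tfrac14],\qquad[-\tfrac{19}4,-\tfrac{13}4],\qquad(-\infty,-300].$$

So $g_{w^*}(a_w)\ge-1/4$, and $g_{w^*}(a_w)$ exceeds every other $g_v(a_w)$ by at least $3\rho_i^2$. The bound on $h_v$ now shows that $\ell_{w^*}$ is positive and strictly largest on $\{a_w\}\times[-3,3]^{d-1}$. Continuity completes the proof. ■

Both examples end with $n$ deterministic *folding stages*. Folding stage $j$ ignores $y$, sets $y'=0$, and chooses

$$u'\in[\,|u|-\rho_j,\ 1\,]\qquad\text{at cost}\qquad\zeta(2\rho_ju'+\rho_j^2).$$

The last one has an additional constant cost $\zeta$. Along any feasible trajectory, the total cost from any folding stage onwards lies in $[3\zeta/4,5\zeta/4]$.

We shall repeatedly use the fact that a convex function which is affine near a point has only one supporting affine function there. For this reason none of the cuts in the examples depends on the choice of dual solutions.

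**Lemma 3** *Suppose that each scenario $v\in S$ always enters the folding stages with $u=a_v$. Then in every iteration its cut at the first folding stage is $\zeta(1+g_v(u))$.*

**Proof.** Put $a_{v,j}=\sigma_j\sum_{l>j}\sigma_l\rho_l$, with $\sigma_0=1$. Then

$$a_{v,0}=a_v,\qquad a_{v,j}=|a_{v,j-1}|-\rho_j,\qquad|a_{v,j}|<\rho_j,$$

and $a_{v,j}=0$ exactly when $j=n$. Write $k_a(u)=\zeta(1+u^2-(u-a)^2)$. We claim that the cut for $v$ at folding stage $j$ is always $k_{a_{v,j-1}}$. We use induction on the order in which cuts are generated.

While the claim holds, the cuts used in folding stage $j$ have slopes greater than $-2\zeta\rho_j$. The objective is then strictly increasing in $u'$, so $u'=|u|-\rho_j$. The forward pass therefore visits the points $a_{v,j}$.

In the backward pass, the approximate future cost near $u'=a_{v,j}$ is $k_{a_{v,j}}$, since at that point this cut is positive and exceeds every other $k_a$. For $j=n$ the constant cost $\zeta=k_0$ plays this role. Since $a_{v,j-1}\ne0$, the optimal value for $u$ near $a_{v,j-1}$ is

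$$\zeta\big(1+(u'+\rho_j)^2-(u'-a_{v,j})^2\big)=\zeta\big(1+u^2-(|u|-|a_{v,j-1}|)^2\big)=k_{a_{v,j-1}}(u).$$

This proves the claim, and $j=1$ gives the lemma. ■

### 3.3 Three state variables

The example describes a firm with a debt $\gamma$. It may repay at once at unit price $\kappa\le1$, or carry the debt to the end and pay a unit price of about 1. In between it may place fair bets, which cannot reduce its expected debt.

Fix $n\ge1$, $\gamma,\eta\in(0,1)$ and $\kappa\in(0,1]$. Put

$$\zeta=\eta/3,\qquad\varepsilon=\frac{\kappa\zeta\rho_n^2}{10n},$$

and let $m$ be the least odd integer with $m\ge2n/\zeta$. Let $\varphi$ be the piecewise linear function on $[-2,2]$ that interpolates $b^2/2$ at the multiples of $2/m$. The state is $(u,y_+,y_-)$, and primes denote the outgoing state. The stages are as follows.

1. *First stage.* Choose $r\in[0,\gamma]$ at cost $\varepsilon r$. The state is $(0,r,-3)$.

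2. *Repayment.* The state is unchanged, and the cost is $\kappa(\gamma-y_+)$.

3. *Rounds $i=1,\dots,n$*, each consisting of two stages.

   *Bet.* Choose $p\ge\max(y_+,y_-)$ and $b$. Set $u'=u$ and $y'_\sigma=p-\sigma b$, subject to $-2\le y'_\sigma\le1+2i/m$ for $\sigma=\pm1$. The cost is $\varepsilon(\varphi(b)+p)$.

   *Draw.* Observe $\sigma_i$. Set $u'=u+\sigma_i\rho_i$, $y'_{\sigma_i}=y_{\sigma_i}$ and $y'_{-\sigma_i}=-3$. The cost is $-\varepsilon(y_++y_-)/2$.

4. *Settlement.* With $z=\max(y_+,y_-)$, the cost is $\varepsilon z+\max(z-\zeta,0)$. The new state is $(u,0,0)$.

5. *The $n$ folding stages.*

The draw satisfies (A1), because its rule for $y'$ can be written

$$|y'_\sigma-y_\sigma|\le3(1-\sigma\sigma_i),\qquad|y'_\sigma+3|\le3(1+\sigma\sigma_i),\qquad\sigma=\pm1.$$

These constraints are equivalent to the rule on a neighbourhood of every reachable state. All costs are convex and piecewise linear, and auxiliary variables can be given bounds that never bind. Thus (A1)–(A4) hold. Each betting stage has $O(n/\eta)$ constraints, and the other stages have constant size. Nothing in the problem depends on $S$.

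On arrival at a node $v$ we have $u=a_v$ and $y_{-\tau(v)}=-3$. We call $y_{\tau(v)}\ge-2$ the *debt* at $v$.

We now describe the strategy that MSMBD will find. Suppose that $\Pr(S)\le1-\gamma$, and put $\lambda_v=\Pr(S\mid v)$. For a covered node $v$ of level less than $n$ put $\mu_v=(\lambda_{v+}-\lambda_{v-})/2$, so that $\lambda_{v\sigma}=\lambda_v+\sigma\mu_v$.

The slopes of $\varphi$ are odd multiples of $1/m$. None equals $\mu_v$, since $m$ is odd and $\mu_v$ is a dyadic rational in $[-1/2,1/2]$. Hence $\varphi(b)-\mu_vb$ has a unique minimizer $b_v$, and $|b_v-\mu_v|<1/m$. The minimum lies in $[-1/8,0]$.

Define $z_\emptyset=\gamma$, and $z_{v\sigma}=z_v-\sigma b_v$ for both children of each covered node. The sum $z+\lambda$ changes by less than $1/m$ from parent to child, so at level $i$

$$|z_w-(\gamma+\Pr(S)-\lambda_w)|\le i/m.\tag{4}$$

Call a debt $z$ *admissible* at a covered node $v$ of level $i<n$ if both numbers $z\pm b_v$ lie strictly between $-2$ and $1+2(i+1)/m$. At level $n$, call it admissible if $-2<z<\zeta$.

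The debt $0$ is always admissible, since $|b_v|<1$. So is $z_v$. For $i<n$ this follows from (4) and $0<\gamma+\Pr(S)\le1$. For $i=n$ we have $\lambda_v=1$, so (4) gives $-2<z_v\le n/m<\zeta$.

**Lemma 4** *Suppose that $\Pr(S)\le1-\gamma$. Then every iteration generates the same cuts. For a covered node $v$ of level $i$, the cut at the next betting stage (or at settlement, if $i=n$) is*

$$F_v=\zeta(1+g_v(u))+\varepsilon\big(\lambda_vy_{\tau(v)}+c_v\big),$$

*and for $i<n$ the cut at the next draw is*

$$H_v=\zeta(1+g_v(u))+\varepsilon\Big(\tfrac12\sum_\sigma(\lambda_{v\sigma}-1)y_\sigma+c'_v\Big),$$

*where $|c_v|,|c'_v|\le2(n-i)$. Every forward pass after the first chooses $r=\gamma$ and reaches each covered node $v$ with debt $z_v$.*

**Proof.** The terms containing $\varepsilon$ in $F_v$ and $H_v$ are at most $\varepsilon(3+2n)\le\zeta\rho_n^2$ in absolute value on $[-3,3]^2$. So Lemma 2 applies to both families.

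Consider a backward pass. Suppose that all cuts from earlier iterations are as stated, and that the preceding forward pass reached every covered node with an admissible debt. We proceed backwards through the stages.

*Settlement.* Near the visited state the stage cost is $\varepsilon y_{\tau(v)}$. By Lemmas 2 and 3 the approximate future cost there is $\zeta(1+g_v(u))$. The cut is therefore $F_v$, with $\lambda_v=1$ and $c_v=0$.

*Draw.* Let $v$ have level $i<n$. Outcome $\sigma$ leads to the address $a_{v\sigma}$, near which the approximate future cost is $F_{(v\sigma)^*}$ by Lemma 2.

If $v\sigma$ is covered, this cut depends on $y'_\sigma=y_\sigma$, with coefficient $\varepsilon\lambda_{v\sigma}$. If $v\sigma$ is uncovered, the cut belongs to its sibling and depends on $y'_{-\sigma}=-3$. The coefficient of $y_\sigma$ is then $0$, which again equals $\varepsilon\lambda_{v\sigma}$.

Averaging over $\sigma$, using (2) and adding the stage cost gives $H_v$, with

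$$c'_v=\tfrac12\sum_\sigma\Big(c_{(v\sigma)^*}-3\lambda_{(v\sigma)^*}\mathbf 1\{v\sigma\text{ is uncovered}\}\Big).$$

In particular $|c'_v|\le2(n-i-1)+3/2$.

*Bet.* By Lemma 2, for $u$ near $a_v$ the approximate future cost equals $H_v$ at every feasible decision. The objective is therefore

$$\zeta(1+g_v(u))+\varepsilon\big(\lambda_vp+\varphi(b)-\mu_vb+c'_v\big).\tag{5}$$

We have $\lambda_v>0$, and the debt is admissible. So at and near the visited state the unique solution is $p=y_{\tau(v)}$, $b=b_v$. The cut is $F_v$, with $c_v=c'_v+\varphi(b_v)-\mu_vb_v$, and $|c_v|\le2(n-i)$.

*Repayment.* The cut is $\kappa(\gamma-y_+)+F_\emptyset$.

None of these cuts depends on which admissible debts were visited.

It remains to check the forward passes. In the first, all approximations are zero. The unique choices are $r=0$ and $p=b=0$, so every debt is $0$, which is admissible. In any later pass the first stage minimizes

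$$\varepsilon r+\kappa(\gamma-r)+\zeta(1+g_\emptyset(0))+\varepsilon(\lambda_\emptyset r+c_\emptyset).\tag{6}$$

Since $2\varepsilon<\kappa$, it chooses $r=\gamma$. By (5) and induction on the level, the debt at each covered node $v$ is then $z_v$, which is admissible. Induction on the iterations completes the proof. ■

**Theorem 5** *Let $n\ge1$, $\gamma,\eta\in(0,1)$ and $\kappa\in(0,1]$. The problem above has three state variables, $3n+3$ stages and $2^n$ equally likely scenarios, and satisfies (A1)–(A5) with $R=1+\eta$. For every nonempty $S$ with $\Pr(S)\le1-\gamma$, and every choice of primal and dual solutions, MSMBD stops after two iterations with*

$$C\le\eta,\qquad\text{bound error}\ \ge\kappa\gamma-\eta,\qquad\text{regret}\ \ge(1-\kappa)\gamma-\eta.$$

*The cost of its policy on each scenario in $S$ is within $\eta$ of $C$.*

**Proof.** Call the folding costs and all terms with a factor $\varepsilon$ the *small costs*. Along any feasible trajectory, the terms with a factor $\varepsilon$ have total absolute value at most $(6n+3)\varepsilon\le\zeta/100$. So the small costs from any stage onwards sum to a number in $[0,2\zeta]$.

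The other costs are the repayment $\kappa(\gamma-r)$ and the penalty $\max(z-\zeta,0)$. The penalty lies in $[0,1]$, because $z\le1+2n/m\le1+\zeta$. If no bets are placed and the debt is kept at $r$, these two costs sum to at most $\gamma$. Hence $0\le\mathcal Q_t\le1+2\zeta$ for all $t\ge2$, which gives (A5).

Under any policy, the conditional expectation of the debt after a draw is $p$, which is at least the previous debt. The expected final debt is therefore at least $r$, and the expected total cost is at least

$$\kappa(\gamma-r)+r-\zeta.$$

This is at least $\kappa\gamma-\zeta$ for every $r$, and equals $\gamma-\zeta$ for $r=\gamma$. Keeping the debt at zero costs at most $\kappa\gamma+2\zeta$. Thus

$$\kappa\gamma-\zeta\le Q_1\le\kappa\gamma+2\zeta.$$

By Lemma 4 the second iteration changes nothing, and the final decision is $r=\gamma$. By (6) and Lemma 2,

$$0\le C\le5\zeta/4+(2n+2)\varepsilon\le2\zeta.$$

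Since $\eta=3\zeta$, the three inequalities follow. Finally, on a scenario $v\in S$ the policy pays no repayment, and it pays no penalty because $z_v<\zeta$. Its cost there lies in $[0,2\zeta]$. ■

**Remark 3.1:** When $\Pr(S)=1-\gamma$, the bound error and regret sum to at least $\gamma-2\eta$, while Lemma 1 bounds their sum by $(1+\eta)\gamma$. So Lemma 1 is sharp even for the best set of a given probability. The parameter $\kappa$ divides the total between the two errors as we please.

**Remark 3.2:** Take $\gamma=2^{-n}$, $\kappa=1/2$ and $\eta=\gamma/4$. Both errors are then positive for every proper subset of the scenarios, so the use of all scenarios in Lemma 4 of [10] cannot be relaxed.

The betting stages can still be written with $O(\log m)=O(n)$ constraints. For $c=2^j\cdot2/m$, let $I_c$ interpolate $b^2$ on $[-c,c]$ at the multiples of $2/m$. Then $I_c(b)=c|b|$ for $j=0$, and for $j\ge1$

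$$I_c(b)=\min_{|b|\le w\le c}\{I_{c/2}(w-c/2)+cw-c^2/4\}.$$

### 3.4 Two state variables

Carrying a bet from one stage to the next took two coordinates besides the address. One is enough to spoil the policy.

**Theorem 6** *For every $n\ge1$ there is a problem satisfying (A1)–(A5) with $R=2$, two state variables, $3n+1$ stages of constant size and $2^n$ equally likely scenarios, with the following property. For every nonempty $S$, the policy returned by MSMBD has expected cost at least $Q_1+1-\Pr(S)$.*

**Proof.** Take $\zeta=1/3$ and $\varepsilon=\zeta\rho_n^2/(10n)$. The first stage sets $(u,y)=(0,0)$. Round $i=1,\dots,n$ has two stages.

- A draw sets $u'=u+\sigma_i\rho_i$ and chooses $y'$ with $|y'-2\sigma_i|\le1$, at cost $\varepsilon|y'|$.
- A penalty stage keeps $u$, resets $y$ to $0$, and costs $2\varepsilon|y|+\max(|y|-2,0)$.

The folding stages follow. Choosing $y'=\sigma_i$ avoids all future penalties, so $0\le\mathcal Q_t\le2$.

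We claim that every forward pass chooses $y'=\sigma_i$. We also claim that for a covered node $v$ of level $i$, the cuts at the next draw and at its own penalty stage are always

$$H_v=\zeta(1+g_v(u))+\varepsilon c_v,\qquad F_v=H_v+2\varepsilon\tau(v)y,\qquad|c_v|\le3(n-i).$$

At level $n$, $H_v$ means the cut of Lemma 3. Lemma 2 applies to these families because $\varepsilon(6+3n)\le\zeta\rho_n^2$.

The first forward pass chooses $y'=\sigma_i$. Near $(a_v,\tau(v))$ the penalty stage costs $2\varepsilon\tau(v)y$, so the cuts $H_v$ give rise to the cuts $F_v$. At the draw following $v$, outcome $\sigma$ uses the cut $F_{(v\sigma)^*}$.

If $v\sigma$ is covered, the part of the objective that depends on $y'$ is $3\varepsilon|y'|$. The solution is $y'=\sigma$, with value $3\varepsilon$. If $v\sigma$ is uncovered, that part is $-\varepsilon|y'|$. The solution is $y'=3\sigma$, with value $-3\varepsilon$. Averaging and using (2) gives $H_v$. The covered case also shows that the next forward pass repeats the previous one, which proves the claims.

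Every scenario outside $S$ has a first uncovered node. There the policy chooses $|y'|=3$ and pays a penalty of 1. Compare it with the policy that always takes $y'=\sigma_i$ and makes the same folding decisions. This costs the same on $S$, and at least 1 less on every other scenario. ■

### 3.5 One state variable

With one state variable, a policy is determined by a few thresholds, however many cuts define it. This limits what it can record about $S$. Xie, Ma and Xin [12] obtain generalization bounds for threshold policies in inventory models. We need an argument for general stage problems and for the output of MSMBD, and we count sign patterns stage by stage in the manner of [2].

Let $d=1$, and suppose that the following hold for positive constants $D,B,L,K,q$.

(B1) Reachable states lie in $[-D,D]$. Along any feasible trajectory, the total cost from any stage onwards is at most $B$.

(B2) For any approximation that can arise, the cut calculation at any reachable state returns a slope in $[-L,L]$.

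(B3) $|\Omega_t|\le q$, and each $f_t(\cdot,\cdot,\omega)$ is a maximum of at most $K$ affine functions on a set defined by at most $K$ linear inequalities.

(B4) Ties are broken by choosing the smallest optimal state.

We use the following result of Blumer, Ehrenfeucht, Haussler and Warmuth [4]. Suppose that a family of events in a finite probability space induces at most $\Pi$ subsets on any $2N$ points, and that $N\nu\ge8$. Then the probability that $N$ independent draws all miss some event in the family of probability greater than $\nu$ is at most $2\Pi\,2^{-\nu N/2}$.

**Theorem 7** *Assume (A1)–(A5) and (B1)–(B4), and let $S$ consist of $N$ independent draws from the scenario distribution. Let $\delta>0$, $\xi\in(0,1)$ and $G=\lceil4LD/\delta\rceil$. With probability at least $1-\xi$, the gap at termination is at most*

$$T\delta+\frac{2B}{N}\Big(KqT^2\log_2(29NK^4G)+TG+\log_2\frac2\xi\Big).$$

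**Proof.** *Thresholds.* Consider any convex piecewise linear approximations $V_t$. For each slope $s$ in $x'$ of an affine piece of $f_t(x,x',\omega)$, let $\theta_{t,s}$ be the smallest minimizer of $V_{t+1}(x')+sx'$ on $[-D,D]$. These numbers form a vector $\theta$ of dimension $P\le KqT$. For $x'\in[-D,D)$, the right derivative of $V_{t+1}(x')+sx'$ is nonnegative exactly when $x'\ge\theta_{t,s}$.

By (B4), the policy chooses the least feasible $x'$ that either is the largest feasible point or satisfies $x'\ge\theta_{t,s}$, where $s$ is the right slope of $f_t(x,\cdot,\omega)$ at $x'$. This point is an endpoint of the feasible interval, a crossing of two affine pieces, or a threshold. For given $t$ and $\omega$ it is therefore one of at most $2K^2$ *candidates*, each an affine function of $(x,\theta)$.

Partition $[-D,D]$ into $G$ intervals of equal length, called cells. The candidate chosen, and its cell, are determined by the signs of

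- each constraint at each candidate;
- the difference of any two affine pieces at each candidate;
- the difference of any two candidates;
- the difference between any candidate and any of the $G-1$ division points.

These are at most $2K^3+K^4+2K^4+2K^2G\le7K^4G$ affine functions of $(x,\theta)$.

*Counting.* Any $k$ affine functions on $\mathbb R^P$ have at most $\sum_{j\le P}2^j\binom kj\le(2k+1)^P$ sign patterns in $\{-,0,+\}^k$. Fix $2N$ scenarios, and consider a set of vectors $\theta$ on which all their states at stage $t-1$ are affine in $\theta$. The signs above divide this set into at most $(29NK^4G)^P$ parts. On each part the states at stage $t$ are affine in $\theta$, and their cells are constant. By induction, the $2N$ scenarios have at most $(29NK^4G)^{PT}$ joint sequences of cells as $\theta$ varies.

A *marking* selects some cells at each stage, so there are at most $2^{TG}$ markings. To each policy and marking associate the event that the policy visits an unmarked cell at one of the stages $1,\dots,T-1$. These events induce at most

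$$\Pi=(29NK^4G)^{KqT^2}\,2^{TG}$$

subsets on any $2N$ scenarios. Put $\nu=(2/N)\log_2(2\Pi/\xi)$, so that $N\nu\ge8$. By the quoted result, with probability at least $1-\xi$ every such event that misses $S$ has probability at most $\nu$.

*The gap.* Apply this to the final policy, marking exactly the cells visited by $S$. Let $r_t=\mathcal T_tV_{t+1}-V_t$. By (B2), both terms are $L$-Lipschitz on reachable states. Cells have length at most $\delta/(2L)$, so (1) gives $r_t\le\delta$ at reachable states in the marked cells of stage $t-1$.

Let $J_t$ be the expected cost of the policy from stage $t$ onwards. As in the gap identity of [8],

$$(J_t-V_t)(x_{t-1})=r_t(x_{t-1})+\mathbb E\big[(J_{t+1}-V_{t+1})(x_t)\mid x_{t-1}\big].$$

Iterate this identity until the state first lies in an unmarked cell, and there use $J_t-V_t\le B$. The gap $(J_2-V_2)(x_1)$ is then at most $T\delta+B\nu$. ■

**Remark 3.3:** For fixed $D,B,L,K,q$, accuracy and confidence, Theorem 7 requires $N=O(T^2\log T)$ scenarios. The problem in Theorem 6 has the corresponding constants $D,L,K,q$ bounded and $B\le n+1$. So no polynomial bound of this kind extends to two state variables, even for specially chosen scenarios.

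## 4 Discussion

The problem in Theorem 5 is not hard for SDDP with resampling. To apply the bound of [8] we need only check the slopes of the cuts, since the states and stage costs are bounded by absolute constants.

**Lemma 8** *In the problem of Theorem 5, starting from zero cuts, every cut generated at a reachable state has all slopes in $[-3,3]$, however the forward scenarios are chosen.*

**Proof.** Each stage problem is feasible on a neighbourhood of every reachable state. It therefore suffices to bound the Lipschitz constant of its value there, one coordinate at a time. Folding stage $j$ increases the constant in $u$ by at most $2\zeta\rho_j$, and no other stage increases it.

At settlement the constant in each $y_\sigma$ is $1+\varepsilon$. Suppose that it is $\Lambda$ just after a draw. Before the draw it is at most $(\Lambda+\varepsilon)/2$, since $y_\sigma$ is passed on with probability $1/2$. The betting objective then has slopes of size at most $\Lambda/2+2\varepsilon$ in each $y'_\sigma$.

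A small increase $s$ in $\max(y_+,y_-)$ can be met by raising the two coordinates $y'_\sigma$ by at most $2s$ in total. So before the bet the constant is at most $\Lambda+4\varepsilon$. Repayment adds at most 1, giving $2+(4n+1)\varepsilon\le3$. ■

**Remark 4.1:** By Lemma 8 and [8], with independent resampling the expected number of iterations with gap above $\delta$ is $O(n^5\delta^{-4})$. Suppose that a list of $N$ independent scenarios is used one per iteration. The lower bound never decreases, so by Markov's inequality the final bound error exceeds $\delta$ with probability $O(n^5\delta^{-4}/N)$. The same list given to MSMBD fails with certainty whenever $N\le(1-\gamma)2^n$. What matters is that the policy is tried on a scenario before that scenario has contributed to its cuts.

**Remark 4.2:** Philpott and Guan caution against a stopping test that simulates the policy on the fixed scenarios. Theorem 5 shows how far such a test can mislead. With $\gamma=1/2$ and $\kappa=1$, every simulated cost agrees with the lower bound to within $\eta$, even when half the tree is simulated. The optimal value exceeds that bound by at least $1/2-\eta$.

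**Remark 4.3:** The examples contain coefficients that are exponentially small in $n$, and the proofs assume that the linear programs are solved exactly. They also use the start from zero cuts and the immediate use of new cuts in the backward pass. We make no claim about warm starts or floating-point implementations.

**Remark 4.4:** For the policy, Theorems 6 and 7 place the change from polynomially many scenarios to nearly all of them between one and two state variables. For the lower bound and the first-stage decision, Theorems 5 and 7 place it between one and three. We do not know whether Theorem 5 holds with two state variables.
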